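\documentclass[amsmath,amssymb,aps,pra,twocolumn]{revtex4}

\usepackage{amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ot}{\otimes}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Learning Clifford Operations by Measuring Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Low proved that an unknown $n$-qubit Clifford operation $C$ can be identified with certainty in time $O(n^2)$, using $C$ on $2n+1$ occasions and $C^\dagger$ on $2n$. We derive this theorem, with the same bounds, from a single eigenvalue equation. The proof needs no factorisation of $C$, no circuit synthesis and no Gaussian elimination, and the time bound includes all classical processing. The same equation handles the Gottesman-Chuang hierarchy, and gives an exact Clifford learning algorithm with $4n+1$ queries to $C$ and none to $C^\dagger$. We also give an elementary proof that $n$ queries are necessary.
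\end{abstract}

\maketitle

\section{Introduction}

Finding out what an unknown quantum device does is expensive, because a general operation on $n$ qubits has exponentially many parameters. A promise about the device can change this completely. Superdense coding \cite{BW} identifies a Pauli operator from one use \cite{MO}, and Low \cite[Theorem 6]{Low} showed that a Clifford operation $C$ can be identified from $4n+1$ uses of $C$ and $C^\dagger$. Our purpose is to give a simpler proof of Low's theorem.

The task is to find $CgC^\dagger$ for each of the $2n$ standard Pauli generators $g$. Each of these images is a Pauli operator with a sign. Low applies superdense coding to $CgC^\dagger$, which reveals the Pauli operator but loses the sign. Most of the machinery in his proof goes into recovering the signs. He takes a Clifford $C'$ with the same images and all signs positive, shows that $C'^\dagger C$ is a Pauli operator, builds a circuit for $C'^\dagger$ and uses superdense coding again. This relies on the synthesis theorem, which turns a list of images into a circuit of $O(n^2)$ gates \cite[Theorem 10.6]{NC}. The later exact algorithm of Skaras and Ginsparg \cite{SG}, which makes $4n+3$ queries and does without $C^\dagger$, ends in the same way, using the synthesis procedure of \cite{AG}. The algorithms of \cite{LC,CCLW} go through stabiliser state learning and have a nonzero probability of failure.

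We treat finding signs as the basic problem. If the images of the generators under any unitary $U$ are known up to sign, then the signs are eigenvalues of known observables on one state, and can simply be measured. This one observation performs both stages of the algorithm. For the Pauli operator $U=CgC^\dagger$ the images are known up to sign from the outset, and the signs spell out $U$. Once these $2n$ operators have been read, the observation applies to $U=C$. The auxiliary Clifford, the Pauli correction and the synthesis theorem all drop out, and Pauli learning needs no separate proof. There is also no linear algebra left to perform, whereas finding a circuit for $C'$ by the usual elimination takes $O(n^3)$ classical steps (see \cite[Lemma 8]{LC}).

The ingredients are not new. Running the circuit $CgC^\dagger$ is Low's idea, and for a Pauli operator our measurement is the Bell measurement of \cite{BW,MO}. The eigenvalue equation is the standard description of the stabilisers of a Choi state. Measuring known stabilisers to get their signs is the last step of Montanaro's algorithm for learning stabiliser states \cite{Montanaro}. He uses one copy for each sign, and a joint readout appears in \cite[Table I]{CCLW}. Our contribution is to show that this step alone proves Low's theorem.

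Section \ref{sec:defs} fixes notation. Section \ref{sec:learning} contains the proof, followed by the lower bound and the extension to the Gottesman-Chuang hierarchy. Section \ref{sec:noinverse} removes the queries to $C^\dagger$, and Section \ref{sec:conclusions} lists some questions.

\section{The Pauli and Clifford Groups and Choi States}
\label{sec:defs}

Write $X,Y,Z$ for the one-qubit Pauli matrices and $\hat{\cP}=\{I,X,Y,Z\}^{\ot n}$. The elements of $\hat{\cP}$ are Hermitian, and any two commute or anticommute. The \emph{weight} of an element is its number of non-identity factors. Allowing the phases $\pm1,\pm i$ gives the Pauli group $\cP$.

\begin{definition}[The Clifford group and the Gottesman-Chuang hierarchy \cite{GC}]
Put $\cC_1=\cP$. For $k\ge2$, a unitary $U$ belongs to $\cC_k$ if $U\cP U^\dagger\subseteq\cC_{k-1}$. The Clifford group is $\cC_2$.
\end{definition}

Our generators are $G=\{X_1,Z_1,\ldots,X_n,Z_n\}$, where the subscript names the qubit acted on. Each $g\in G$ satisfies $g^T=g$ and $g^2=I$.

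The images $UgU^\dagger$, for $g\in G$, specify a unitary $U$ up to phase. Indeed, if $V$ has the same images then $V^\dagger U$ commutes with $G$. Products of generators span all matrices, so $V^\dagger U$ is a scalar. As in \cite{Low}, to \emph{learn} $U$ is to output these images.

The \emph{Choi state} of $U$ is
\begin{equation*}
\ket{U}=2^{-n/2}\sum_{x,y\in\{0,1\}^n}U_{xy}\ket{x}\ket{y}.
\end{equation*}
Comparing coefficients shows that
\begin{equation}
\label{eq:choi}
(A\ot B)\ket{U}=\ket{AUB^T}.
\end{equation}
In particular, one use of $U$ prepares $\ket{U}$ from $\ket{I}$, which consists of $n$ Bell pairs.

We charge unit time for a query, a one- or two-qubit gate, a one-qubit preparation or measurement, and a classical operation on a bit or a qubit index.

\section{Learning Operations Exactly}
\label{sec:learning}

We begin with the measurement on which all our algorithms are based.

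\subsection{Learning Signs}

\begin{lemma}
\label{lem:signs}
Let $U$ be unitary, and suppose that $UgU^\dagger=s_gA_g$ for each $g\in G$, where the matrices $A_g$ are known and the signs $s_g=\pm1$ are not. Then one copy of $\ket{U}$ yields all the signs with certainty. If the $A_g$ lie in $\hat{\cP}$, the time taken is linear in their total weight.
\end{lemma}

\begin{proof}
The matrix $A_g=s_gUgU^\dagger$ is Hermitian, and by \eqref{eq:choi},
\begin{equation}
\label{eq:eigen}
(A_g\ot g)\ket{U}=\ket{A_gUg}=s_g\ket{U}.
\end{equation}
Measuring $A_g\ot g$ therefore returns $s_g$ and leaves the state unchanged, so we can do this for each $g$ in turn. To measure a Pauli observable of weight $w$, prepare an ancilla in $\ket{+}$, apply the $w$ one-qubit factors controlled on the ancilla, and measure $X$ on the ancilla. This takes time $O(w)$.
\end{proof}

\subsection{Learning Clifford Operations}

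Low's theorem follows by applying the lemma $2n+1$ times.

\begin{theorem}
\label{thm:main}
An unknown $n$-qubit Clifford operation $C$ can be learnt with certainty, in time $O(n^2)$, by an algorithm that makes $2n+1$ queries to $C$ and $2n$ queries to $C^\dagger$.
\end{theorem}

\begin{proof}
For $h\in G$, the image $ChC^\dagger$ is a Hermitian element of $\cP$, so it equals $\pm P_h$ for some $P_h\in\hat{\cP}$.
\begin{enumerate}
\item For each $h\in G$, apply Lemma \ref{lem:signs} with $U=ChC^\dagger$ and $A_g=g$. This is allowed because Pauli operators commute or anticommute. The signs give the $i$th factor of $P_h$:
\begin{equation*}
\begin{array}{c|cccc}
(s_{X_i},s_{Z_i})&(+,+)&(+,-)&(-,-)&(-,+)\\ \hline
\text{factor}&I&X&Y&Z
\end{array}
\end{equation*}
\item Apply Lemma \ref{lem:signs} with $U=C$ and $A_g=P_g$, and output the images $s_gP_g$.
\end{enumerate}
Each of the $2n$ rounds of step 1 uses $C$ once and $C^\dagger$ once, and takes time $O(n)$. Step 2 uses $C$ once and takes time $O(n^2)$.
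\end{proof}

This completes the proof of the main theorem. Low also shows that its query count is optimal up to a constant factor \cite[Lemma 7]{Low}, using the capacity of superdense coding and the order of the Clifford group. The dimension argument familiar from polynomial interpolation \cite{CvDHS,CCH} gives the same bound without either fact.

\begin{lemma}
An algorithm that learns every $n$-qubit Clifford with certainty makes, in the worst case, at least $n$ queries to $C$ and $C^\dagger$ together.
\end{lemma}

\begin{proof}
For symmetric $n\times n$ matrices $a,M$ over $\mathbb{F}_2$, put $a\cdot M=\sum_{i\le j}a_{ij}M_{ij}$. The operators
\begin{equation*}
C_a=\sum_{x\in\mathbb{F}_2^n}(-1)^{a\cdot xx^T}\ket{x}\bra{x}
\end{equation*}
are products of $Z$ and controlled-$Z$ gates. They are thus self-inverse Cliffords, and no two are proportional.

Run an $m$-query algorithm on $C_a$, deferring its measurements to the end. Substituting the sum above for each query puts the final state in the form $\sum_M(-1)^{a\cdot M}\ket{v_M}$. Here the vectors $\ket{v_M}$ do not depend on $a$, and $M$ ranges over sums of $m$ matrices $xx^T$. If $m<n$ then $M=I$ does not occur, since it has rank $n$. There are then fewer vectors $\ket{v_M}$ than matrices $a$, so the final states are linearly dependent and cannot be perfectly distinguished.
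\end{proof}

\subsection{Learning Gottesman-Chuang Operations}

Lemma \ref{lem:signs} does not require $U$ to be a Clifford, so it also drives Low's recursion through the hierarchy. Here we count only queries.

\begin{theorem}
\label{thm:hierarchy}
Let $q_k=\sum_{j=0}^{k-1}(4n)^j$. An unknown $C\in\cC_k$ can be learnt with certainty from $(q_k+1)/2$ queries to $C$ and $(q_k-1)/2$ queries to $C^\dagger$.
\end{theorem}

\begin{proof}
For $k=1$, apply Lemma \ref{lem:signs} with $A_g=g$. For $k\ge2$, each $CgC^\dagger$ lies in $\cC_{k-1}$ and is its own inverse. By induction, $q_{k-1}$ uses of it determine a matrix $A_g$ equal to it up to phase. Rescale so that $A_g^2=I$. The phase is now a sign, and Lemma \ref{lem:signs} finds all these signs with one more query to $C$. We have used $C^\dagger$ on $2nq_{k-1}=(q_k-1)/2$ occasions, and $C$ on one more.
\end{proof}

For fixed $k$ this is $O(n^{k-1})$ queries, as in \cite[Theorem 8]{Low}. The explicit counts printed there, $((2n)^k-1)/(2n-1)$ and $(2n)^{k-1}$, are smaller than ours when $k\ge3$, and we do not prove them. They come from recurrences that charge a use of $CgC^\dagger$ only to $C$, and a use of its inverse only to $C^\dagger$. Each such use needs both oracles. When both are charged, the algorithm of \cite{Low} has exactly the counts of Theorem \ref{thm:hierarchy}. The factor $4n$ per level also appears in the analogous result for matchgates \cite{CS}.

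\section{Learning Without the Inverse}
\label{sec:noinverse}

Skaras and Ginsparg \cite{SG} observed that $C^T$ can stand in for $C^\dagger$, since the two differ by a Pauli operator up to phase. We combine their idea with Lemma \ref{lem:signs}. A parity argument then saves two of their $4n+3$ queries, so that the total is the same as in Theorem \ref{thm:main}. We write $\propto$ for equality up to phase.

\begin{theorem}
An unknown $n$-qubit Clifford operation $C$ can be learnt with certainty, in time $O(n^2)$, from $4n+1$ queries to $C$ alone.
\end{theorem}

\begin{proof}
Let $R=CC^T$. Conjugation by $C$ permutes $\cP$, so for $g\in G$ the matrix $C^\dagger gC$ lies in $\cP$ and equals its transpose up to sign. Hence
\begin{equation*}
RgR^\dagger=C(C^\dagger gC)^TC^\dagger=\pm g.
\end{equation*}
By the table in Theorem \ref{thm:main}, some Pauli operator has these same images, so $R$ is proportional to it.

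By \eqref{eq:choi}, two queries prepare $(Ch\ot C)\ket{I}=\ket{ChC^T}$. Here $ChC^T=R$ if $h=I$, and $ChC^T\propto P_hR$ if $h\in G$. In either case the measurement of step 1 of Theorem \ref{thm:main} identifies this operator up to phase. Do this for $h=I$ and for every generator except $X_1$. After $4n$ queries we know $R$ up to phase, and every $P_h$ except $P_{X_1}$.

The missing image can be computed. Choose $Q\in G$ that anticommutes with $P_{Z_1}$, which is possible because $P_{Z_1}\ne I$. Expanding $C^\dagger QC$ in generators gives
\begin{equation*}
Q\propto\prod_{i=1}^nP_{X_i}^{a_i}P_{Z_i}^{b_i},\qquad a_i,b_i\in\{0,1\}.
\end{equation*}
We have $a_i=1$ exactly when $Q$ anticommutes with $P_{Z_i}$, and $b_i=1$ exactly when it anticommutes with $P_{X_i}$. So $a_1=1$, and every exponent except $b_1$ is known. Cancelling the factors with $i\ge2$ takes time $O(n^2)$ and leaves a known operator $Q'\propto P_{X_1}P_{Z_1}^{b_1}$. Now
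\begin{equation*}
Q'R\propto CX_1Z_1^{b_1}C^T
\end{equation*}
is symmetric if $b_1=0$ and antisymmetric if $b_1=1$. Thus $b_1$ is the parity of the number of factors $Y$ in $Q'R$, and we obtain $P_{X_1}$. Step 2 of Theorem \ref{thm:main} supplies the signs with one last query.
\end{proof}

\section{Conclusions and Further Work}
\label{sec:conclusions}

Exact learning of Pauli operators, of Cliffords and of the higher levels of the hierarchy all follows from equation \eqref{eq:eigen}. For Cliffords, the outcomes of the first stage are themselves the list of observables for the second, so no circuit for the unknown operation has to be found. We have not treated the approximate learning and testing results of \cite{Low}.

Two questions remain. If failure with probability $\delta<1/8$ is allowed, then $2n+\lceil\log_2(1/\delta)\rceil+4$ queries suffice to learn a Clifford \cite{CCLW}, and we do not know whether an exact algorithm can reach the same leading term. We also do not know whether the factor $4n$ per level in Theorem \ref{thm:hierarchy} can be lowered to $2n$.

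\end{document}
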